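# Minimax Specification Testing in Instrumental Quantile Regression: All Quantiles Can Be Easier Than One

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonseparable instrumental variable model with a scalar monotone disturbance implies a conditional moment restriction at every quantile. We determine, up to a factor $n^{o(1)}$, the smallest violation of these restrictions that can be detected uniformly. The structural function lies in a sufficiently large Hölder ball of smoothness $\alpha$ in $d$ regressors, the outcome has a bounded conditional density, and identification is not assumed. Violations are measured through $m$ instrument functions, such as histograms or splines. For the null hypothesis of Breunig (2020), the rate equals that of testing the median restriction alone. Requiring strict monotonicity in the disturbance does not change it. If the slope in the disturbance is bounded above and away from zero, the rate is polynomially faster when $\alpha<d$ and $m\asymp n^\iota$ with $(d+\alpha)/(d+2\alpha)<\iota<2$. With sufficiently many instruments, the slope bound lowers the smoothness needed for the classical rate $m^{1/4}n^{-1/2}$ from $d$ to $d/2$.

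*Keywords:* Instrumental quantile regression, nonseparable model, specification test, minimax separation rate, many instruments.

## 1 Introduction

Consider the model $Y=\varphi(Z,V)$, where $Z$ is a vector of possibly endogenous regressors, $V$ is uniform on $(0,1)$ and independent of an instrument $W$, and $\varphi$ is strictly increasing in $V$. Its observable implication is
$$
P(Y\le\varphi(Z,q)\mid W)=q\qquad\text{for all }0<q<1; \tag{1.1}
$$
see Chernozhukov and Hansen (2005) and Horowitz and Lee (2007).

Breunig (2020) tests (1.1) by fitting each quantile separately, forming $m$ unconditional moments, and integrating their squared norm over $q$. His test detects local alternatives of size $m^{1/4}n^{-1/2}$. The analysis requires identification, $m=o(n^{1/2})$, and more than $d=\dim Z$ derivatives, or more than $2d$ under his primitive conditions. His null hypothesis places no link between different quantiles.

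This paper asks how far that rate extends, and whether monotonicity in $V$ can be used to gain power. Let $\varphi(\cdot,q)$ belong to a Hölder ball of smoothness $\alpha$, put $a=d/\alpha$, and define
$$
r_n(\tau)=\max\Big\{\Big(\frac m{n^2}\Big)^{\frac14},\ \ \min\Big(\sqrt{\frac mn},\,n^{-\frac1{a+2}}\Big),\ \ n^{-\frac1{a+1}},\ \ \Big(\frac m{n^2}\Big)^{\frac1{a+\tau}}\Big\}. \tag{1.2}
$$
We measure misspecification by the norm of the $m$ moments. Assuming a bounded conditional density, a regular instrument basis and sufficiently large constants in the classes, we obtain the following minimax separation rates. They hold up to a factor $n^{o(1)}$, for all $\alpha>0$ and $2\le m\le n^2$.

* The rate is $r_n(3)$ for Breunig's null hypothesis, and also for the median restriction alone.
* It is still $r_n(3)$ if $\varphi$ must be strictly increasing and Lipschitz in $V$.
* It is $r_n(2)$ if, in addition, the slope in $V$ is bounded away from zero.

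The last condition says that the potential outcomes $\varphi(z,V)$ have bounded densities. For example, take a Lipschitz function of two regressors and $m=n$. No test of the median restriction uniformly detects violations polynomially smaller than $n^{-1/5}$. A test of the whole model with bounded slopes detects a violation of size $n^{-1/4}\log^7n$, whether it occurs at the median or at any other quantile.

Specification tests for instrumental mean regression include that of Horowitz (2012), and Breunig and Chen (2024) derive optimal tests of restrictions on an identified mean regression. The closest work is Ai, Chen and Wu (2026). They test restrictions at one quantile under partial identification, with Sobolev smooth conditional moments. They prove a lower bound with three terms and, under further conditions, attain it adaptively up to logarithms.

The first three terms of (1.2) are the counterparts of their terms, and their bound is more precise in its logarithmic factors. Here these terms have to be derived under a null that holds at all quantiles simultaneously. The fourth term has no counterpart in their bound. Our contributions are this term, its dependence on the slope restriction, and tests that attain the rates at every smoothness. We impose no smoothness in $W$, so our model class differs from theirs and the results do not conflict.

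Several tools are borrowed. The lower bounds combine random sign mixtures (Ingster and Suslina, 2003) with moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011; see also Kania et al., 2025). The test attaining $r_n(3)$ is an infimum test in the manner of Bull and Nickl (2013). The test attaining $r_n(2)$ works differently: it estimates distances between candidate moment functions and then thins out the candidates by Maurey's approximation argument (Pisier, 1981).

Section 2 defines the tests and states the bounds. Section 3 gives consequences and Section 4 concludes. Proofs are in the appendix.

## 2 The tests and their minimax properties

### 2.1 Definition of the tests

We observe $n$ independent copies of $(Y,Z,W)\in\mathbb R\times[0,1]^d\times[0,1]^{d_w}$. Let $\mathcal B$ be the ball of radius $\rho$ in the Hölder space of order $\alpha$ on $[0,1]^d$. Thus derivatives up to order $\lceil\alpha\rceil-1$ are bounded, and the highest ones are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$. Write $\mathcal T\phi=P(Y\le\phi(Z)\mid W)$ and $\varphi_q=\varphi(\cdot,q)$. For a constant $\Lambda\ge1$, define
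$$
\begin{aligned}
\mathcal A&=\{\varphi:\ \varphi_q\in\mathcal B\text{ for all }0<q<1\},\\
\mathcal M&=\{\varphi\in\mathcal A:\ 0<\varphi_{q'}-\varphi_q\le\Lambda(q'-q)\text{ for all }q<q'\},\\
\mathcal L&=\{\varphi\in\mathcal M:\ \varphi_{q'}-\varphi_q\ge(q'-q)/\Lambda\text{ for all }q<q'\}.
\end{aligned}
$$
For a nonempty class $\mathcal C\in\{\mathcal A,\mathcal M,\mathcal L\}$, the null hypothesis is
$$
H_0(\mathcal C):\quad\text{some }\varphi\in\mathcal C\text{ satisfies }\mathcal T\varphi_q=q\text{ for all }0<q<1 .
$$
The hypothesis $H_0(\mathcal A)$ is that of Breunig (2020), with a Hölder ball in place of his Sobolev ball. Set $\tau=2$ if $\mathcal C=\mathcal L$ and $\tau=3$ otherwise. Choose the integer $J$ such that $\varepsilon=2^{-J}\in(r_n(\tau)/2,\,r_n(\tau)]$.

Let $f=(f_1,\dots,f_m)^t$ be a known vector of instrument functions, where $m$ and $f$ may depend on $n$. For a function $h$ of $X=(Y,Z)$, put
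$$
\mu(h)=E[h(X)f(W)],\qquad\|h\|_\mu=\|\mu(h)\|,
$$
where $\|\cdot\|$ is the Euclidean norm. Given sample means $\hat\mu,\hat\mu'$ from two disjoint subsamples of equal size, we estimate $\|h\|_\mu$ by
$$
\widehat S(h)=\big(\max\{\hat\mu(h)^t\hat\mu'(h),0\}\big)^{1/2}.
$$
For cross products of this kind see Kim and Ramdas (2024).

For $\theta=(\phi,q)\in\Theta=\mathcal B\times(0,1)$, let $g_\theta(X)=1\{Y\le\phi(Z)\}-q$. Give $\Theta$ the metric $\max(\|\phi-\phi'\|_\infty,|q-q'|)$. A $\delta$-net means a maximal $\delta$-separated subset.

**The direct test.** This test is used if $\mathcal C\ne\mathcal L$ or $m\le n^{a/(a+2)}$. Let $\tilde\theta$ be a point nearest to $\theta$ in a fixed $\varepsilon$-net of $\Theta$. If $m\le n^{a/(a+2)}$, set $\widehat D(\theta)=\|\hat\mu(g_{\tilde\theta})\|$, using the full sample. Otherwise set $\widehat D(\theta)=\widehat S(g_{\tilde\theta})$, using its two halves. Reject if
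$$
\inf_{\varphi\in\mathcal C}\sup_q\widehat D(\varphi_q,q)>\tfrac12\varepsilon\log^7n .
$$

**The elimination test.** This test is used if $\mathcal C=\mathcal L$ and $m>n^{a/(a+2)}$. A dyadic subinterval $I$ of the unit interval has level $l$ if $|I|=2^{-l}$. For $l=0$ let $\omega_I=1$. For $l\ge1$ let
$$
\omega_I=1_I/|I|-1_{I^+}/|I^+|,
$$
where $I^+$ is the dyadic parent of $I$. Note that $\int|\omega_I|=1$ and $|\omega_I|\le2^l$.

Start with $R=\log n$ and a finite $\varepsilon$-net $\mathcal K$ of $\mathcal L$ in the supremum norm. As long as $R>\varepsilon\log^7n$, put $\zeta=R/\{20(J+1)^2\}$ and perform the round below. The number of rounds is nonrandom and $O(\log n)$. The sample is divided into equal parts, four for each round.

1. *Decompose.* For $0\le j\le J$, take a $2^{-j}$-net $\mathcal N_j$ of $\{(\varphi_q,q):\varphi\in\mathcal K,\ 0<q<1\}$. Let $q_j$ be the midpoint of the level $j$ interval containing $q$. For $\varphi\in\mathcal K$, put $g_j(q)=g_\theta$, where $\theta\in\mathcal N_j$ is nearest to $(\varphi_{q_j},q_j)$. For $I$ of level $l\le J$, define the following functions of $X$:
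$$
H_{I,l}=\int\omega_I(q)g_l(q)\,dq,\qquad H_{I,j}=\int\omega_I(q)\{g_j(q)-g_{j-1}(q)\}\,dq\quad(l<j\le J).
$$
Let $\mathcal H_{l,j}$ collect the $H_{I,j}$ over all $\varphi\in\mathcal K$ and all $I$ of level $l$.

2. *Compress.* Using the first two parts, choose a maximal subset $\mathcal H^*_{l,j}\subset\mathcal H_{l,j}$ whose distinct members satisfy $\widehat S(h-h')>2\zeta$. Assign to each $h\in\mathcal H_{l,j}$ a representative $h^*\in\mathcal H^*_{l,j}$ with $\widehat S(h-h^*)\le2\zeta$.

3. *Eliminate.* Using the other two parts, keep $\varphi$ in $\mathcal K$ if and only if
$$
\widehat S\Big(\sum_{j=l}^JH^*_{I,j}\Big)\le5(J+1)\zeta\qquad\text{for all }l\le J\text{ and all }I\text{ of level }l .
$$
Then replace $R$ by $R/2$.

The test rejects if $\mathcal K$ ends up empty.

*Remark 2.1 (The role of compression).* Moving $\varphi_q$ by $\delta$ changes its indicator by $\sqrt\delta$ in $L^2$. If the slope is bounded below, the average of the indicators over $q$ changes only by $\delta$. However, the entropy rises from $\delta^{-a}$ for one quantile to $\delta^{-a-1}$ for the whole curve, and in a chaining bound these two effects cancel exactly. Step 2 removes the extra entropy. An average of many moment vectors of norm at most $R$ is close to an average of a few of them, so in the seminorm $\|\cdot\|_\mu$ the entropy is $\delta^{-a}$ up to logarithms. This seminorm is unknown, but it can be estimated well enough on each $\mathcal H_{l,j}$. $\square$

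### 2.2 Assumptions and notation

**Assumption 1.** For a constant $C_0$: (i) $2\le m\le n^2$ and $\sup_w\|f(w)\|^2\le C_0m$. (ii) The largest eigenvalue of $E[f(W)f(W)^t]$ is at most $C_0$. (iii) $Y$ has a conditional density given $(Z,W)$ that is bounded by $C_0$.

Let $\mathcal P$ be the set of laws satisfying (ii) and (iii), and let $\mathcal P_0(\mathcal C)\subset\mathcal P$ be those satisfying $H_0(\mathcal C)$. The next assumption is needed only for the lower bound.

**Assumption 2.** (i) $C_0\ge3$, $\Lambda\ge6$ and $\rho\ge\rho_0$, where the constant $\rho_0=\rho_0(\alpha,d)$ is defined at (A.6). (ii) If $W$ is uniform, then Assumption 1(ii) holds. Moreover, $[0,1]^{d_w}$ has a partition into $m'\ge\max(2,m/C_0)$ cells of equal volume such that, for uniform $W$,
$$
\|E[u(W)f(W)]\|^2\ge E[u(W)^2]/C_0
$$
for every function $u$ that is constant on the cells.

Normalized histograms satisfy part (ii) with $m'=m$. Tensor B-splines with equispaced knots, multiplied by $\sqrt m$, satisfy it for large $C_0$ and $m$: take cells that each contain the support of one interior spline.

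We use two measures of misspecification:
$$
D_\infty(P,\mathcal C)=\inf_{\varphi\in\mathcal C}\sup_q\|g_{(\varphi_q,q)}\|_\mu,\qquad 
D_2(P)=\Big(\int_0^1\inf_{\phi\in\mathcal B}\|g_{(\phi,q)}\|_\mu^2\,dq\Big)^{1/2}.
$$
For orthonormal $f$, $D_2^2$ is the population analogue of Breunig's statistic divided by $n$. Since $D_2\le D_\infty$, we state the upper bound for $D_\infty$ and the lower bound for $D_2$. Both then hold for either measure.

### 2.3 Size and uniform power

**Theorem 2.1.** *Under Assumption 1, the tests of Section 2.1 satisfy*
$$
\sup_{P\in\mathcal P_0(\mathcal C)}P(\text{reject})+\sup_{P\in\mathcal P:\ D_\infty(P,\mathcal C)>r_n(\tau)\log^7n}P(\text{accept})\longrightarrow0,
$$
*where $\tau=2$ for $\mathcal C=\mathcal L$ and $\tau=3$ for $\mathcal C\in\{\mathcal A,\mathcal M\}$.*

The tests require knowledge of $\alpha$, $\rho$ and $\Lambda$, and they search over exponentially large nets. Their purpose is to establish which rates are attainable.

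### 2.4 Lower bounds

**Theorem 2.2.** *Let Assumptions 1 and 2 hold, and let $\tau$ be as in Theorem 2.1. For every $\eta>0$,*
$$
\inf_{\text{tests}}\Big\{\sup_{P\in\mathcal P_0(\mathcal C)}P(\text{reject})+\sup_{P\in\mathcal P:\ D_2(P)\ge n^{-\eta}r_n(\tau)}P(\text{accept})\Big\}\longrightarrow1 .
$$
*This remains true if the alternatives must also satisfy $\inf_{\phi\in\mathcal B}\|g_{(\phi,q)}\|_\mu\ge n^{-\eta}r_n(\tau)$ for all $|q-1/2|\le1/32$.*

In particular, no test with uniform size control under $H_0(\mathcal A)$ improves polynomially on $r_n(3)$, however it combines the quantiles.

*Remark 2.2 (Why strict monotonicity is not enough).* In the least favorable laws for $\mathcal M$, the curve $q\mapsto\varphi(z,q)$ stays in a narrow band for a constant range of $q$, at many points $z$. All these quantile restrictions then depend on the same few observations in the band. A lower bound on the slope excludes this. $\square$

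The constructions are not required to satisfy the identification and curvature conditions of Breunig (2020). Theorem 2.2 concerns uniform power over $\mathcal P$ and does not contradict his local power result.

## 3 Extensions

We call a rate *attainable* if some test has vanishing worst-case errors at that separation multiplied by a power of $\log n$. Comparing the exponents in (1.2) gives the following result.

**Corollary 3.1.** *Let Assumptions 1 and 2 hold, and let $m\asymp n^\iota$ with $0<\iota<2$.*

*(i) For $\mathcal A$ and $\mathcal M$, the rate $m^{1/4}n^{-1/2}$ is attainable if and only if $\alpha\ge d$ and $\iota\ge2d/(d+2\alpha)$.*

*(ii) For $\mathcal L$, it is attainable if and only if $\alpha\ge d/2$ and $\iota\ge2d/(d+2\alpha)$.*

*(iii) The ratio $r_n(2)/r_n(3)$ tends to zero polynomially if and only if $\alpha<d$ and $\iota>(d+\alpha)/(d+2\alpha)$.*

Thus, for $0<\iota<1/2$, the range covered by Breunig's condition $m=o(n^{1/2})$, his rate is uniformly attainable only if $\alpha>3d/2$.

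Next consider the hypothesis that $\mathcal T\phi=1/2$ for some $\phi\in\mathcal B$, with separation measured by $\inf_\phi\|g_{(\phi,1/2)}\|_\mu$.

**Corollary 3.2.** *Under Assumptions 1 and 2, the rate $r_n(3)$ is attainable for this hypothesis, and $n^{-\eta}r_n(3)$ is not attainable for any $\eta>0$.*

For the upper bound, threshold $\inf_\phi\widehat D(\phi,1/2)$ and use (A.4). The lower bound follows from the last sentence of Theorem 2.2, because $H_0(\mathcal A)$ implies the median restriction.

Finally, the upper bound transfers to the conditional moments themselves when they are smooth. Write $\|\cdot\|_W$ for the $L^2$ norm under the law of $W$.

**Corollary 3.3.** *Let Assumption 1 hold with $m\asymp n^{2d_w/(4\beta+d_w)}$, and restrict $\mathcal P$ to laws satisfying the sieve approximation condition*
$$
\|\mathcal T\phi-q\|_W\le C_0\big(\|g_{(\phi,q)}\|_\mu+m^{-\beta/d_w}\big)\qquad\text{for all }(\phi,q)\in\Theta .
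$$
*If $d/\alpha\le\min\{2,\,d_w/(2\beta)\}$, then the classical rate $n^{-2\beta/(4\beta+d_w)}$ is attainable for $H_0(\mathcal L)$ in the distance $\inf_{\varphi\in\mathcal L}\sup_q\|\mathcal T\varphi_q-q\|_W$.*

Indeed, under these conditions both $r_n(2)$ and $m^{-\beta/d_w}$ have the stated order, so Theorem 2.1 applies.

## 4 Conclusion

Under Assumptions 1 and 2, the separation exponent for the instrumental quantile model is given by (1.2). With a rough structural function and many instruments, a slope bound in the disturbance makes the whole model polynomially easier to test than its median restriction. Strict monotonicity alone does not. We leave open the factor $n^{o(1)}$, adaptation to unknown smoothness, and whether $r_n(2)$ can be attained in polynomial time.

## A Appendix

### A.1 Proofs of Section 2

Positive constants $c,C$ do not depend on $n$, $m$ or $P$, and $n$ is taken sufficiently large. We write $k=\varepsilon^{-a}$.

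By Theorem 2.7.1 of van der Vaart and Wellner (1996), a $\delta$-net of any subset of $\Theta$ has log-cardinality at most $C\delta^{-a}$ for $\delta\le1$. If $\theta'$ is within $\delta$ of $\theta=(\phi,q)$, then
$$
|g_\theta-g_{\theta'}|\le1\{|Y-\phi(Z)|\le\delta\}+\delta . \tag{A.1}
$$
Assumption 1(ii) gives $\|h\|_\mu^2\le C_0E[(E[h\mid W])^2]$. Together with Assumption 1(iii), this yields
$$
E\big[|g_\theta-g_{\theta'}|\,\big|\,W\big]\le C\delta,\qquad\|g_\theta-g_{\theta'}\|_\mu\le C\delta . \tag{A.2}
$$

**Proof of Theorem 2.1.** If $m>n^{a/(a+2)}$, the definition of $\varepsilon$ implies
$$
\frac kn+\frac{mk}{n^2}+\frac{\sqrt m}n\max\{1,\varepsilon^{(4-a-\tau)/2}\}\le C\varepsilon^2 . \tag{A.3}
$$

*The direct test.* By Markov's inequality it suffices to prove
$$
E\sup_{\theta\in\Theta}\big|\widehat D(\theta)-\|g_\theta\|_\mu\big|\le C\varepsilon\log^3n . \tag{A.4}
$$
By (A.2) we may restrict $\theta$ to the net. If $m\le n^{a/(a+2)}$, then $m\le Cn\varepsilon^2$ and $k\le Cn\varepsilon$, so Lemma A.3 applies.

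Otherwise $\tau=3$. Telescoping through nets of radii $1,1/2,\dots,\varepsilon$ gives $g_\theta=\sum_{j=0}^Jh_j$. The summands satisfy the conditions of Lemma A.2 with $x_j=C2^{ja}$, $M_j=2$ and $v_j^2=C2^{-j}$. We have $v_jv_{j'}(x_j+x_{j'})^{1/2}\le C\max\{1,\varepsilon^{(1-a)/2}\}$. By that lemma and (A.3), the expected squared maximal error is at most $C\varepsilon^2\log^3n$. This proves (A.4).

*The elimination test.* We show that the following invariant is preserved with probability tending to one:
$$
\sup_q\|g_{(\varphi_q,q)}\|_\mu\le R\qquad\text{for all }\varphi\in\mathcal K . \tag{A.5}
$$
It holds at the start, since $\|g_\theta\|_\mu\le\sqrt{C_0}$. Fix a round, condition on the earlier rounds, and suppose that (A.5) holds. Each part of the sample has size $N\ge cn/\log n$, and $\zeta\ge c\varepsilon\log^5n$.

*Step 1: the classes $\mathcal H_{l,j}$.* We claim that every $h\in\mathcal H_{l,j}$ satisfies
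$$
\|h\|_\infty\le C2^{l-j},\qquad E[h^2\mid W]\le C2^{l-2j},
$$
and that $\log|\mathcal H_{l,j}|\le C2^{j-l}2^{ja}$.

By the upper slope bound, the parameter of $g_j(q)$ is within $C2^{-j}$ of $(\varphi_q,q)$. Hence (A.2) gives $E[|h|\mid W]\le C2^{-j}$. For $j=l\ge1$, this uses that $H_{I,l}$ is half the difference of the values of $g_l$ on two adjacent intervals. For $j=l=0$ it is trivial.

The bound on $\|h\|_\infty$ is trivial for $j=l$. For $j>l$, (A.1) gives
$$
|h(y,z)|\le2^l\,\mathrm{Leb}\{q:|y-\varphi(z,q)|\le C2^{-j}\}+C2^{-j}\le C2^{l-j},
$$
where the last inequality uses the lower slope bound. Multiplying the two bounds controls the second moment.

Finally, $h$ is determined by $I$ and at most $4\cdot2^{j-l}$ points of the nets at levels $j$ and $j-1$. Since $l\le C2^{ja}$, the cardinality bound follows.

*Step 2: compression.* Apply Lemma A.2, with a single summand, to the differences $h-h'$ of members of $\mathcal H_{l,j}$. Step 1 gives
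$$
v^2\sqrt x\le C2^{l-2j}2^{(j-l)/2}2^{ja/2}\le C2^{-j(1-a/2)},\qquad M^2x\le Ck .
$$
By (A.3) with $\tau=2$, the expected squared maximal error is at most $C\varepsilon^2\log^3n$. Therefore, except with probability $C\varepsilon^2\zeta^{-2}\log^5n$, all estimates in the compression step are within $\zeta$ of their targets. On that event $\|h-h^*\|_\mu\le3\zeta$, and distinct members of $\mathcal H^*_{l,j}$ are more than $\zeta$ apart in $\|\cdot\|_\mu$.

Since $\int|\omega_I|=1$, each $h\in\mathcal H_{l,j}$ is a convex combination of $0$ and the functions $\pm2g_\theta$, with $\theta$ in the nets at levels $j$ and $j-1$. By (A.5), these functions have seminorm at most $2R$. Draw $s=\lceil16R^2/\zeta^2\rceil$ of them independently according to the convex weights. The expected squared $\|\cdot\|_\mu$-distance of their average from $h$ is at most $4R^2/s\le\zeta^2/4$.

Thus $\mathcal H_{l,j}$ is covered by $\exp(Cs2^{ja})$ balls of radius $\zeta/2$. Each ball contains at most one member of $\mathcal H^*_{l,j}$, so
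$$
\log|\mathcal H^*_{l,j}|\le C2^{ja}\log^4n .
$$

*Step 3: accuracy in the elimination step.* Condition also on the compression step, and suppose it was accurate. For fixed $l$, apply Lemma A.2 to the sums $H_I^*=\sum_{j=l}^JH^*_{I,j}$, with
$$
x_j=C2^{ja}\log^4n,\qquad M_j=C2^{l-j},\qquad v_j=C2^{l/2-j}.
$$
Here $\sum_jM_j\le C$ and $\sum_jx_j\le Ck\log^4n$. For $l\le j\le j'$,
$$
v_jv_{j'}(x_j+x_{j'})^{1/2}\le C2^{-j'(1-a/2)}\log^2n\le C\max\{1,\varepsilon^{1-a/2}\}\log^2n .
$$
By (A.3), the expected squared maximal error is at most $C\varepsilon^2\log^7n$. Summing over $l$, all estimates $\widehat S(H_I^*)$ are within $\zeta$ of their targets, except with probability $C\varepsilon^2\zeta^{-2}\log^8n$. The total failure probability of the round is therefore at most $C/\log^2n$.

*Step 4: induction.* Suppose the round does not fail. Put $H_I=\sum_jH_{I,j}=\int\omega_I(q)g_J(q)\,dq$. Then $\|H_I-H_I^*\|_\mu\le3(J+1)\zeta$, so a surviving candidate has $\|H_I\|_\mu\le9(J+1)\zeta$ for all $I$.

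The weights $\omega_I$ of the $J+1$ intervals containing $q$ telescope, which gives $g_J(q)=\sum_{I\ni q}H_I$. Hence, by (A.2), every survivor satisfies
$$
\|g_{(\varphi_q,q)}\|_\mu\le C\varepsilon+9(J+1)^2\zeta\le10(J+1)^2\zeta=R/2 .
$$
This is (A.5) for the next round.

Under the null, the initial net contains a curve within $\varepsilon$ of a solution. As long as this curve is in $\mathcal K$, (A.2) gives $\|H_I\|_\mu\le C\varepsilon\le\zeta$. Then $\widehat S(H_I^*)\le2\zeta+3(J+1)\zeta\le5(J+1)\zeta$, so the curve survives.

With probability $1-O(1/\log n)$ no round fails. On that event the final set is nonempty under the null. If $D_\infty(P,\mathcal L)>r_n(2)\log^7n$, it is empty by (A.5). $\square$

**Proof of Theorem 2.2.** We construct two priors whose mixture distributions merge in total variation. With probability tending to one, the first gives a null law and the second a separated law.

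We may argue along subsequences. For bounded $m$, the second and fourth terms of (1.2) are at most a constant times the larger of the other two. If $a\le1$, the third term is at most the first. We can therefore select one term of order $r_n(\tau)$ such that:

* if it is the second or fourth, then it is the largest term and $m\to\infty$;
* if it is the third, then $a>1$.

In this proof, $\varepsilon$ denotes $n^{-\eta}$ times the selected term, and again $k=\varepsilon^{-a}$. As $\eta$ is arbitrary, it suffices to obtain separation $c\varepsilon$. Constants may depend on $\eta$.

*Step 1: common ingredients.* Let $\delta=\varepsilon^{1/\alpha}$ and $p=\lceil\alpha\rceil$. The grid $\delta\mathbb Z^d\cap[1/2,3/4]^d$ contains a number of order $k$ of disjoint strings $z_{j0},\dots,z_{jp}$ of consecutive points along the first coordinate. Put $\pi_i=2^{-p}\binom pi$. Then $\sum_i(-1)^i\pi_i=0$, and the usual bound on $p$-th differences gives
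$$
\Big|\sum_i(-1)^i\pi_iu(z_{ji})\Big|\le C\delta^\alpha=C\varepsilon
$$
for all $u$ in any fixed Hölder ball of order $\alpha$.

Let $\chi$ be a smooth $[0,1]$-valued function that vanishes near the origin and equals one on $[1/4,1]^d$. For a grid point $z$, let $\chi_z=\chi_*((\cdot-z)/\delta)$. Here $\chi_*$ is smooth, $[0,1]$-valued, equal to one near zero, and supported in $(-1/2,1/2)^d$. The $\chi_z$ have disjoint supports, so the functions
$$
(1-\chi)u+\chi u'+\sum_zv_z\chi_z,\qquad u,u'\in[0,1],\quad|v_z|\le\varepsilon, \tag{A.6}
$$
have Hölder norm at most some $\rho_0(\alpha,d)$. They therefore belong to $\mathcal B$.

Let $G$ equal one on $[1/4,3/4]$, vanish outside $[1/8,7/8]$, and be linear in between.

In both designs below, $W$ is uniform, $Y\in[0,1]$, and the law of $(Y,Z)$ depends on $W$ only through its cell. Each cell carries a number $\psi\in\{0,\pm1/2\}$. At least half of the cells come in pairs that differ only in the sign of $\psi\ne0$. On a pair we will have
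$$
\mathcal T\phi-q=b_0+\psi b_1/4,\qquad b_0+q-\tfrac34\bar\phi(0)\in[0,\tfrac14], \tag{A.7}
$$
where $\bar\phi$ is $\phi$ truncated to $[0,1]$. The mean square of $\mathcal T\phi-q$ over the pair is $b_0^2+b_1^2/64$.

If $|q-1/2|\le1/32$ and $\phi(0)\notin[1/4,3/4]$, then $|b_0|\ge1/32$. By Assumption 2(ii), separation $c\varepsilon$ at all these $q$, and hence in $D_2$, follows from the next property.

**(S)** For every $\phi\in\mathcal B$ with $G(\phi(0))=1$, we have $b_1\ge c\varepsilon$ on a fraction at least $c$ of the pairs.

*Step 2: a design for the first, second and fourth terms.* Take $K\le m'/2$ strings and put $m_0=\lfloor m'/(2K)\rfloor$. Label $2Km_0$ of the cells by $(j,w,\sigma)$, where $j\le K$, $w\le m_0$ and $\sigma=\pm1$. Give this cell the number $\psi=\sigma\psi_{jw}/2$, where the $\psi_{jw}$ are independent uniform signs. The remaining cells get $j=1$ and $\psi=0$.

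For bounded parameters $s_1,\dots,s_K$ and $0\le y\le1$, define
$$
\begin{aligned}
P(Z=0,\ Y\le y\mid W)&=\tfrac34y+\tfrac14\psi\varepsilon s_jG(y),\\
P(Z=z_{ji},\ Y\le y\mid W)&=\tfrac14\pi_i\{y+(-1)^i\psi A(y)\}.
\end{aligned}
$$
Here $A(0)=0$, $0\le A'\le1$, and $A'$ vanishes outside an interval $\mathcal I\subset[0,1]$ of length $\lambda$. These are probability laws, and the conditional density of $Y$ is at most 3. Equation (A.7) holds with
$$
b_0=\tfrac34\bar\phi(0)+\tfrac14\sum_i\pi_i\bar\phi(z_{ji})-q,\qquad b_1=\varepsilon s_jG(\phi(0))+\sum_i(-1)^i\pi_iA(\phi(z_{ji})).
$$

We use three versions of the design.

* **(a)** For the first term, $K=1$, $A=0$ and $\mathcal I=\emptyset$.
* **(b)** For the second term, and for the fourth when $\tau=2$, $\mathcal I=[0,1]$. The function $A$ is fixed and smooth on $\mathbb R$, with $A'=1$ on $[1/16,15/16]$.
* **(c)** For the fourth term when $\tau=3$, $\mathcal I=[\frac12-2\varepsilon,\frac12+2\varepsilon]$ and $A'=1_{\mathcal I}$.

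In (b) and (c), take $K\asymp\min(k,m)$, so that $K\to\infty$. In all cases,
$$
\min\Big\{\frac{n\varepsilon^2}K,\ \frac{n^2\varepsilon^2(\varepsilon^2+\lambda)}{mK}\Big\}\le Cn^{-2\eta}. \tag{A.8}
$$
For the first term of (1.2), use the second entry of the minimum. For the second term, use the first entry. For the fourth term with $k\le m$, the second entry is at most $Cn^2\varepsilon^{a+\tau}/m\le Cn^{-2\eta}$. If $k>m$, denote the fourth term by $r$. As $n^{-1/(a+1)}\le r\le1$, we have $m=n^2r^{a+\tau}\ge nr^2$, and the first entry applies.

*Step 3: null and separated laws.* In (a), $s_1=0$ gives the null with $\varphi(z,q)=q$.

In (b) and (c), suppose that all $|s_j|\le1/16$. In (b) let $\vartheta(u)=u$. In (c) let $\vartheta$ interpolate linearly between the points
$$
(0,0),\quad(\tfrac18,\tfrac12-\varepsilon),\quad(\tfrac78,\tfrac12+\varepsilon),\quad(1,1).
$$
Define $u=u(q)$ by $3u+\vartheta(u)=4q$, and set
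$$
\varphi_q=(1-\chi)u+\chi\vartheta(u)-\varepsilon G(u)\sum_{j,i}(-1)^is_j\chi_{z_{ji}} .
$$
This function has the form (A.6) and gives $b_0=0$. If $G(u)>0$, all values $\varphi_q(z_{ji})$ lie in the interval where $A'=1$, so $b_1=0$. If $G(u)=0$, these values coincide and again $b_1=0$. Hence $\mathcal T\varphi_q=q$.

In (b) the slope in $q$ is $1+O(\varepsilon)$, so $\varphi\in\mathcal L$. In (c), $\vartheta'=8\varepsilon/3$ on $(1/8,7/8)$, while the last term of $\varphi_q$ has $u$-derivative at most $\varepsilon/2$ in absolute value. Thus $0<\partial\varphi/\partial u\le4$ and $0<du/dq\le4/3$ away from finitely many points, so $\varphi\in\mathcal M$.

In each version, the sum in $b_1$ is at most $C_1\varepsilon$ in absolute value, uniformly over $\mathcal B$. In (b) this holds because $A\circ\phi$ lies in a fixed Hölder ball. In (c) it holds because $0\le A\le4\varepsilon$. Therefore (S) holds whenever a fixed positive fraction of the $s_j$ equal $\bar s=C_1+1$.

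*Step 4: the priors.* Draw the $s_j$ independently from $\nu_0$ for the null and from $\nu_1$ for the alternative. In (a), let $\nu_0$ and $\nu_1$ be the point masses at $0$ and $\bar s$, and put $L=0$.

In (b) and (c), fix $L$ with $\eta(L+1)>4$. Take $L+1$ distinct points in $[0,1/16]$ together with $\bar s$. The divided difference on these $L+2$ points is a signed measure that annihilates polynomials of degree at most $L$ and gives positive weight to $\bar s$. Let $\nu_1$ and $\nu_0$ be its normalized positive and negative parts. Their first $L$ moments agree, $\nu_0$ is supported in $[0,1/16]$, and $\nu_1$ has an atom at $\bar s$. By the law of large numbers, (S) holds under $\nu_1$ with probability tending to one.

*Step 5: the mixtures are close.* We may replace the sample size by a Poisson variable with mean $2n$, which is at least $n$ with probability tending to one.

Call a pair $(j,w)$ *exposed* if it contains an observation with $Z\ne0$ and $Y\in\mathcal I$. Reveal $\psi_{jw}$ for every exposed pair, which can only increase total variation. Let $N_{jw}$ count the observations in the pair with $Z=0$. These counts are independent Poisson variables with mean $\bar n=3n/m'$, and they are independent of exposure. The exposure probability $p_e$ is at most $\lambda\bar n$ and does not depend on $\psi_{jw}$.

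Condition on the observations with $Z\ne0$, the observations in unpaired cells, the revealed signs and the counts. Their joint law does not depend on the $s_j$. The unrevealed signs remain independent and uniform, and the blocks $j=1,\dots,K$ are conditionally independent.

In block $j$, the remaining data $(\sigma_i,Y_i)$ have density
$$
\mathcal R_j(s_j)=\prod_wE_\psi\prod_{i\text{ in }(j,w)}\big\{1+\varepsilon s_j\psi_{jw}\sigma_iG'(Y_i)/6\big\}
$$
relative to the uniform law, where $E_\psi$ averages over the unrevealed signs only. Put $\gamma=\varepsilon^2\int(G')^2/36\le\varepsilon^2$. Under the uniform law, $E[\mathcal R_j(s)\mathcal R_j(s')]=\Phi_j(ss')$, where
$$
\Phi_j(x)=\prod_{w\text{ exposed}}(1+\gamma x)^{N_{jw}}\prod_{w\text{ unexposed}}\frac{(1+\gamma x)^{N_{jw}}+(1-\gamma x)^{N_{jw}}}2 .
$$
This polynomial has nonnegative coefficients $\Phi_{ji}$. For $x=n^\eta\ge\bar s^2$, moment matching gives
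$$
E\Big(\int\mathcal R_j\,d(\nu_1-\nu_0)\Big)^2=\sum_{i>L}\Phi_{ji}\Big(\int s^i\,d(\nu_1-\nu_0)\Big)^2\le4(\bar s^2/x)^{L+1}\Phi_j(x).
$$

Now average over the conditioning variables. With $y=\bar n\gamma x$,
$$
E\Phi_j(x)=(\cosh y+p_e\sinh y)^{m_0}\le\exp\big(m_0\min\{y,\ y^2/2+\lambda\bar ny\}\big)\le C,
$$
where the last step uses (A.8). Total variation is subadditive over independent blocks, so the two mixtures are at distance at most $CKn^{-\eta(L+1)/2}$. This tends to zero, because $K=1$ in (a) and $K\le Cn^2$ otherwise.

*Step 6: a design for the third term.* Now $a>1$ and $n\varepsilon/k\le n^{-\eta}$. Fix an integer $L>1/\eta$ and a small constant $t>0$.

Let $\ell_0,\dots,\ell_L$ be the Lagrange polynomials for the nodes $0,1/L,\dots,1$. Then $\ell_0(t^2)=1+O(t^2)$ and $\ell_i(t^2)=O(t^2)$ for $i\ge1$. The signed measure with mass $1$ at $t^2$ and masses $-\ell_i(t^2)$ at $i/L$ annihilates polynomials of degree at most $L$. Use its normalized positive and negative parts as laws of $s^2$, and give $s$ an independent uniform sign. This yields laws $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $L$ and
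$$
\nu_0(|s|=t)\ge3/4,\qquad\nu_1(s\ne0)\le Ct^2 .
$$
In this step the constants $C$ do not depend on $t$.

Take $K\asymp k$ strings, with $K$ divisible by four. For each $j\le K$, cut the line into *layers* of length $2\varepsilon$. The endpoints are $2\varepsilon\mathbb Z$ for even $j$ and $\varepsilon/2+2\varepsilon\mathbb Z$ for odd $j$. On a layer contained in $[0,1]$, let $A_j(y)$ be $s$ times the distance from $y$ to the nearer endpoint. Elsewhere let $A_j=0$. The coefficients $s$ are drawn independently across $j$ and layers, from $\nu_0$ or from $\nu_1$.

Give $\psi=1/2$ to $\lfloor m'/2\rfloor$ cells, $\psi=-1/2$ to as many, and $\psi=0$ to any remaining cell. Define
$$
\begin{aligned}
P(Z=0,\ Y\le y\mid W)&=\tfrac34y+\tfrac14\psi\,\tfrac{t\varepsilon}{32}G(y),\\
P(Z=z_{ji},\ Y\le y\mid W)&=\tfrac1{8K}\{y+(-1)^i\psi A_j(y)\},\qquad j\le K,\ i=0,1 .
\end{aligned}
$$
These laws belong to $\mathcal P$, and (A.7) holds with
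$$
b_1=\frac{t\varepsilon}{32}G(\phi(0))+\frac1{2K}\sum_j\{A_j(\phi(z_{j0}))-A_j(\phi(z_{j1}))\}.
$$

*The null prior.* Each layer contained in $[0,1]$ is shared by the $K/2$ indices of one parity. By Hoeffding's inequality and a union bound, with probability tending to one, every such layer has at least $K/4$ indices with $|s|=t$. Select exactly $K/4$ of them.

Let $\kappa_j(q)$ be the distance from $q$ to $\varepsilon\mathbb Z$ for even $j$, and to $\varepsilon/2+\varepsilon\mathbb Z$ for odd $j$. The two distances add up to $\varepsilon/2$, and $A_j$ is linear within $\kappa_j(q)$ of $q$. Put
$$
v_j(q)=-\tfrac14\operatorname{sign}(A_j'(q))\,\kappa_j(q)\,G(q)
$$
on the layers where $j$ is selected, and $v_j=0$ elsewhere. Each $v_j$ is continuous, with $|v_j|\le\varepsilon$ and $|v_j'|\le1/2$ almost everywhere. Hence
$$
\varphi_q=q+\sum_jv_j(q)(\chi_{z_{j0}}-\chi_{z_{j1}})
$$
defines a member of $\mathcal L$. The opposite shifts give $b_0=0$. Also $b_1=0$, because $K^{-1}\sum_jA_j'(q)v_j(q)=-t\varepsilon G(q)/32$. Thus $H_0(\mathcal L)$ holds.

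*The alternative prior.* Put $Q=t^{-2/(a+1)}$ and take a $Q\varepsilon$-net of $\mathcal B$. Its log-cardinality is at most $CQ^{-a}K$. For a net point $\phi'$ and $i\in\{0,1\}$, let $\xi_j$ indicate that $A_j$ is nonzero somewhere within $Q\varepsilon$ of $\phi'(z_{ji})$.

The $\xi_j$ are independent with means at most $CQt^2$, so $E\exp(\sum_j\xi_j)\le\exp(CQt^2K)$. By Markov's inequality and a union bound, with probability tending to one,
$$
K^{-1}\sum_j\xi_j\le C(Qt^2+Q^{-a})\le Ct^{2a/(a+1)}
$$
for all net points and both values of $i$. Since $a>1$, the right side is at most $t/64$ for small $t$. If $\phi'$ is nearest to $\phi$, then $|A_j(\phi(z_{ji}))|\le\varepsilon\xi_j$. Thus $b_1\ge t\varepsilon/64$ whenever $G(\phi(0))=1$, which is (S).

*The mixtures.* Label each observation with $Z\ne0$ by its index $j$ and the layer containing $Y$. The law of the labels does not depend on the coefficients. Given the labels, the joint density of the observations sharing a label is a polynomial in the corresponding coefficient, of degree at most their number. The two conditional mixtures therefore agree unless some label occurs more than $L$ times. That event has probability at most
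$$
C(K/\varepsilon)(n\varepsilon/K)^{L+1}\le Cn^{1-\eta L}\to0 .
$$

Since $\mathcal L\subset\mathcal M\subset\mathcal A$, all terms of (1.2) are covered for all three classes. $\square$

The discreteness of $Z$ in these designs is inessential. One may add independent noise, uniform on a sufficiently small cube, to $Z$. The null solutions are constant near the support points, total variation cannot increase, and $\mathcal T\phi$ changes by $o(\varepsilon)$ uniformly over $\mathcal B$.

### A.2 Technical assertions

Below, $e$ and $e'$ are independent vectors of independent uniform signs. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{op}$.

**Lemma A.1.** *Let $x\ge1$, and let each maximum below range over at most $\exp(x)$ objects.*

*(i) If each $S$ is a sum of independent variables with values in $[0,b]$, then $E\max S\le2\max ES+bx$.*

*(ii) For fixed vectors $u$, $E\max(e^tu)^2\le Cx\max\|u\|^2$.*

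*(iii) For fixed matrices $\mathbf A$, $E\max|e^t\mathbf Ae'|\le C(\sqrt x\max\|\mathbf A\|_F+x\max\|\mathbf A\|_{op})$.*

*(iv) Under Assumption 1, the matrix $\mathbf F$ with rows $f(W_1)^t,\dots,f(W_N)^t$ satisfies $E\|\mathbf F\|_{op}^2\le C(N+m\log2m)$.*

*Proof.* Part (i) follows from $E\exp(S/b)\le\exp(2ES/b)$ and Jensen's inequality. Parts (ii) and (iii) follow by union bounds from Hoeffding's inequality and the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1). Part (iv) is the expectation form of the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1). $\square$

The next lemma uses variances in its leading term and uniform bounds in the other. In this respect it resembles the sparse Hanson–Wright inequality of Zhou (2019).

**Lemma A.2.** *Let Assumption 1 hold. Let each of finitely many classes $\mathcal H_j$ have at most $\exp(x_j)$ members, where $x_j\ge1$, all satisfying $\|h\|_\infty\le M_j$ and $E[h^2\mid W]\le v_j^2$. Let $\mathcal H$ consist of the sums $\sum_jh_j$ with $h_j\in\mathcal H_j$. For subsamples of size $N$,*
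$$
E\max_{h\in\mathcal H}\big(\widehat S(h)-\|h\|_\mu\big)^2\le C\frac{\sqrt m}N\sum_{j,j'}v_jv_{j'}\sqrt{x_j+x_{j'}}+C\Big(\sum_jM_j\Big)^2\Big(\sum_jx_j\Big)\frac{N+m\log2m}{N^2}.
$$

*Proof.* We may assume $v_j\le M_j$. Write $\Delta=\hat\mu-\mu$ and $\Delta'=\hat\mu'-\mu$, and let $u_h$ be a unit vector with $\mu(h)=\|h\|_\mu u_h$.

For $r\ge0$ and real $b,b'$, the square root of the positive part of $r^2+rb+b'$ differs from $r$ by at most $|b|+|b'|^{1/2}$. Hence
$$
\big|\widehat S(h)-\|h\|_\mu\big|\le|u_h^t\Delta(h)|+|u_h^t\Delta'(h)|+|\Delta(h)^t\Delta'(h)|^{1/2}.
$$
The vector with entries $h(X_i)u_h^tf(W_i)$ has norm at most $\|\mathbf F\|_{op}\sum_jM_j$. By symmetrization and Lemma A.1(ii) and (iv), the expected squared maxima of the two linear terms are bounded by the second term of the claim.

For the product term, fix $j,j'$. Abbreviate the bounds of the two classes by $v,M$ and $v',M'$, and put $x=x_j+x_{j'}$. Let $\mathbf Q=\mathbf F\mathbf F'^t$, with $\mathbf F'$ formed from the second subsample. Symmetrizing in each subsample gives
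$$
E\max_{h\in\mathcal H_j,\,h'\in\mathcal H_{j'}}|\Delta(h)^t\Delta'(h')|\le4N^{-2}E\max|e^t\mathbf Ae'|,\qquad\mathbf A_{ii'}=h(X_i)\mathbf Q_{ii'}h'(X'_{i'}).
$$
We have $\|\mathbf A\|_{op}\le MM'\|\mathbf Q\|_{op}$.

Every row and column of $\mathbf Q$ has norm at most $\|\mathbf Q\|_{op}$. Condition on all instruments. Apply Lemma A.1(i) first over the first subsample, holding the second fixed, and then over the second. This gives
$$
\begin{aligned}
E\max\|\mathbf A\|_F^2&\le2v^2E\max_{h'}\sum_{i,i'}\mathbf Q_{ii'}^2h'(X'_{i'})^2+xM^2M'^2\|\mathbf Q\|_{op}^2\\
&\le4v^2v'^2\|\mathbf Q\|_F^2+3xM^2M'^2\|\mathbf Q\|_{op}^2 .
\end{aligned}
$$
Moreover, $E\|\mathbf Q\|_F^2\le C_0^2N^2m$ and $E\|\mathbf Q\|_{op}\le E\|\mathbf F\|_{op}^2$. By Lemma A.1(iii) and (iv),
$$
E\max|\Delta(h)^t\Delta'(h')|\le Cvv'\frac{\sqrt{mx}}N+CMM'x\,\frac{N+m\log2m}{N^2}.
$$
Summing over $j,j'$ completes the proof. $\square$

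The last lemma is a vector version of the classical bound for empirical processes indexed by sets with smooth boundaries; see Dudley (1982).

**Lemma A.3.** *Let Assumption 1 hold, and let $\varepsilon=2^{-J}\le1$ satisfy $m\le Cn\varepsilon^2$ and $\varepsilon^{-a}\le Cn\varepsilon$. For every finite $\mathcal N\subset\Theta$, the full sample mean satisfies*
$$
E\max_{\theta\in\mathcal N}\|\hat\mu(g_\theta)-\mu(g_\theta)\|\le C\varepsilon\log^3n .
$$

*Proof.* Let $\mathcal U$ be a $1/2$-net of the unit sphere in $\mathbb R^m$, so that $|\mathcal U|\le5^m$. By symmetrization, the left side is at most $4n^{-1}E\max_{u\in\mathcal U}\xi_u$, where
$$
\xi_u=\max_{\theta\in\mathcal N}\Big|\sum_ie_ic_ig_\theta(X_i)\Big|,\qquad c_i=u^tf(W_i).
$$
Condition on the instruments and put $\Gamma=n+\|\mathbf F\|_{op}^2$. Changing $(e_i,X_i)$ changes $\xi_u$ by at most $2|c_i|$, and $\sum_ic_i^2\le\Gamma$. The bounded differences inequality therefore yields
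$$
E\max_u\xi_u\le\max_uE\xi_u+C\sqrt{m\Gamma}.
$$

Fix $u$. Indices with $|c_i|>1/\varepsilon$ contribute at most $\varepsilon\Gamma$ to $\xi_u$. Divide the others into groups indexed by $T=1,2,4,\dots,1/\varepsilon$. The first group has $|c_i|\le1$, and group $T>1$ has $T/2<|c_i|\le T$. Group $T$ contains $n_T\le4\Gamma/T^2$ indices.

For this group put $\delta=T\varepsilon$, and telescope $g_\theta$ through nets of radii $1,1/2,\dots,\delta$. By (A.2) and Lemma A.1(i) and (ii), the summands at radius $\delta'\in[\delta,1]$ contribute at most
$$
CT\{\delta'^{-a}(n_T\delta'+\delta'^{-a})\}^{1/2}\le CT(\sqrt{n_T}+n_T\delta+\delta^{-a})
$$
to $E\xi_u$. The remainder is dominated by the right side of (A.1), centered at a point of the last net. By Lemma A.1(i), it contributes at most $CT(n_T\delta+\delta^{-a})$.

Now
$$
T\sqrt{n_T}\le2\sqrt\Gamma,\qquad Tn_T\delta\le4\varepsilon\Gamma,\qquad T\delta^{-a}\le\max(\varepsilon^{-a},\varepsilon^{-1})\le Cn\varepsilon .
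$$
There are $O(\log^2n)$ combinations of groups and radii, and $E\Gamma\le Cn\log n$ by Lemma A.1(iv). Adding the contributions and using $2\le m\le Cn\varepsilon^2$ proves the lemma. $\square$
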